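# Equipartition in high-dimensional SGD: slow dynamics along manifolds of fixed points

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a two-layer ReLU network with weight decay has spare neurons, its minimizers form manifolds along which parallel neurons divide a fixed total weight. The simplest examples are the quarter-circles of fixed points found by Ben Arous, Gheissari and Jagannath in Gaussian mixture classification. We determine what online SGD does along such manifolds in dimension $N$ at the critical step-size $c/N$, for small $c$. For every finite isotropic Gaussian mixture and every stable minimizer, redundant neurons spread into a regular simplex of side of order $c$, and their weights become exactly equal. On the time scale $c^{-2}$ their shares follow a replicator equation with an explicit rate. The same equation is a scaling limit of SGD for a range of subcritical step-sizes. In particular, SGD moves to the midpoint of a suboptimal quarter-circle and stays there for exponentially many steps.

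# Part 1. Introduction and main results

## 1. Introduction

Networks trained by stochastic gradient descent (SGD) usually have more neurons than their task requires. Minimizers then come in continuous families, obtained by dividing one neuron into several [FA, Sim]. The loss cannot say which member of a family the algorithm will return.

In fixed dimension, much is known about how gradient noise makes such choices. For smooth losses it produces a slow drift along manifolds of minimizers [BGVV, LWA], and it balances parameters related by a rescaling symmetry [ZWLW]. For redundant neurons, the known results point toward collapse. Noise can attract SGD to networks with vanishing or identical neurons [CKYG], the effective width of wide ReLU networks shrinks [LJM], and samples that distinguish two nearby neurons can be too rare to separate them [Zha].

In high dimension, a line of work going back to Saad and Solla [SS] describes SGD through finitely many summary statistics. Ben Arous, Gheissari and Jagannath [BGJ] proved a general limit theorem of this kind. At the critical step-size, their *effective dynamics* is the population gradient flow plus a *corrector*. For two-layer networks on Gaussian mixtures, they classified its fixed points in the limit of noiseless data and found quarter-circles and products of pieces of spheres. In that limit the corrector vanishes. The later work [BGHJ] treats large finite signal-to-noise ratios on bounded time intervals, and absorbs the corrector into its error terms.

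We ask what the corrector does to these manifolds. The answer is the same for every mixture. The corrector first pushes redundant neurons slightly apart. It then transfers weight from the heavier ones to the lighter ones until all are equal. We know of no earlier result on this motion. The closest conclusion we know is that of Mianjy, Arora and Vidal [MAV], who showed that dropout equalizes the hidden units of linear networks. There each unit is given independent noise. Here all neurons see the same sample, and the independent noise is created by the kink of the ReLU. That nonsmooth losses can separate nearby iterates is known from the worst-case constructions of [BFGT].

We apply the result to the two classification tasks of [BGJ]. For the binary mixture, the quarter-circles are called unstable there, because the flow can leave through their endpoints. We find that the corrector drives SGD away from the endpoints and traps it. For the XOR mixture, the neurons that serve one cluster end with equal weights, whatever their initial sizes.

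Our results require $c$ to be small, though it may be independent of $N$. We do not treat large $c$.

## 2. Main result

Let $E=\mathbb R^q\times\{0\}\subset\mathbb R^N$, with $q$ fixed. Let $(y,\zeta)$ take finitely many values in $\{0,1\}\times E$, with a law independent of $N$. The data are i.i.d. copies of $(y,X)$, where
$$X=\zeta+\varepsilon Z,\qquad Z\sim\mathcal N(0,I_N),\qquad \varepsilon=\lambda^{-1/2},$$
and $Z$ is independent of $(y,\zeta)$. The network is $f(X)=\sum_{i\le K}v_i\,g(W_i\cdot X)$, with $g(t)=t\vee0$. For a fixed $\alpha>0$, the population loss is
$$\Phi=\mathbb E\big[-yf+\log(1+e^f)\big]+\tfrac\alpha2\big(|v|^2+|W|^2\big).$$
Let $\sigma$ be the sigmoid, and write $r=y-\sigma(f(X))$ and $\mathbf 1_i=\mathbf 1\{W_i\cdot X>0\}$. Online SGD with step-size $\delta=c/N$ is
$$v_i\leftarrow(1-\alpha\delta)v_i+\delta\, r\,g(W_i\cdot X),\qquad W_i\leftarrow(1-\alpha\delta)W_i+\delta\, v_i\,r\,\mathbf 1_iX. \tag{2.1}$$

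Superscripts $E$ and $\perp$ denote projections onto $E$ and $E^\perp$. The summary statistics are $\mathbf u=(v,W^E,Q)$, where $Q_{ij}=W_i^\perp\cdot W_j^\perp$. With step $\ell$ corresponding to time $\ell\delta$, the effective dynamics $\dot{\mathbf u}=\mathbf h_c(\mathbf u)$ of [BGJ] reads
$$\begin{aligned}
\dot v_i&=-\alpha v_i+\mathbb E[r\,g(W_i\cdot X)],\qquad \dot W_i^E=-\alpha W_i^E+v_i\,\mathbb E[r\mathbf 1_iX^E],\\
\dot Q_{ij}&=-2\alpha Q_{ij}+v_i\mathbb E[r\mathbf 1_i\,W_j^\perp\!\cdot X]+v_j\mathbb E[r\mathbf 1_j\,W_i^\perp\!\cdot X]+c\,\varepsilon^2v_iv_j\,\mathbb E[r^2\mathbf 1_i\mathbf 1_j].
\end{aligned}\tag{2.2}$$
The last term is the corrector. The field $\mathbf h_c$ is smooth on $\{Q\succ0\}$, and $\mathbf h_0$ is the gradient flow of $\Phi$.

We will need integrals over the kink of a neuron. Let $\Pi_w$ be the projection onto $w^\perp$, and let $n_w(\zeta)$ be the density of $\mathcal N(w\cdot\zeta,\varepsilon^2|w|^2)$ at zero. Set
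$$\mathbb E[\varphi(y,X)\,\delta_0(w\cdot X)]:=\mathbb E\big[n_w(\zeta)\,\varphi(y,\Pi_w\zeta+\varepsilon\Pi_wZ)\big].\tag{2.3}$$

**Definition 2.1.** Consider signs $s_b$, masses $P_b>0$ and unit vectors $\omega_b\in E$, for $b\le k$. Put $f_*=\sum_bs_bP_b\,g(\omega_b\cdot X)$ and $r_*=y-\sigma(f_*)$. They form a **stable network** if:

1. $s_b\,\mathbb E[r_*\mathbf 1\{\omega_b\cdot X>0\}X]=\alpha\omega_b$ for every $b$;
2. $H_b:=s_b\,\mathbb E[r_*\,\delta_0(\omega_b\cdot X)\,X\otimes X]\prec\alpha I$ for every $b$;
3. the functions $X\mapsto g(\omega_b\cdot X)$ are linearly independent.

Item (1) says that the network is a critical point of $\Phi$. Item (2) says that splitting a neuron in two directions raises the loss. Up to sign, $H_b$ is the splitting matrix of [LWW]. Similar conditions, and the coordinates below, appear in [Chi].

Partition the $K$ neurons into $k$ nonempty groups. Write $b(i)$ for the group of $i$, and $i\sim j$ if $b(i)=b(j)$. When each $v_i$ has the sign $s_i:=s_{b(i)}$, define the **mass**, **direction** and **share** of a neuron by
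$$p_i=v_i^2,\qquad w_i=\frac{W_i}{|v_i|},\qquad \pi_i=\frac{p_i}{\sum_{j\sim i}p_j},$$
and put
$$\rho^2=\sum_b\Big(\sum_{i:\,b(i)=b}p_i-P_b\Big)^2+\sum_i|w_i-\omega_{b(i)}|^2 .$$
The set $\mathcal M=\{\rho=0,\ p_i>0\text{ for all }i\}$ is a manifold of fixed points of the gradient flow, parametrized by the shares.

**Definition 2.2.** A point $\mathbf u_0$ is **attracted to** $\mathcal M$ if the gradient flow from $\mathbf u_0$ stays in $\{Q\succ0\}$ and converges to a point of $\mathcal M$. We write $\pi^\circ$ for the shares of that point.

All points with $Q\succ0$ in a neighborhood of $\mathcal M$ are attracted to it (see Step 1 in Section 5.2).

The limit is described by the following constants. Let
$$a_b=\alpha-\varepsilon^2s_b\,\mathbb E[r_*\delta_0(\omega_b\cdot X)],\qquad \kappa_b=\frac{\varepsilon^3}{\sqrt{2\pi}}\,\mathbb E[r_*^2\,\delta_0(\omega_b\cdot X)],$$
$$\Gamma_{bb'}=\varepsilon^2s_bs_{b'}\,\mathbb E\big[\sigma'(f_*)\mathbf 1\{\omega_b\cdot X>0,\ \omega_{b'}\cdot X>0\}\big],\qquad G_{bb'}=\sqrt{P_bP_{b'}}\;\Gamma_{bb'} .$$
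Here $a_b>0$, since it is the eigenvalue of $\alpha I-H_b$ on $E^\perp$. With $\mathsf A_b=\operatorname{diag}(a_b+a_{b'})_{b'\le k}$, set
$$\chi_b=\frac{\kappa_b^2}{a_b}\big[(\mathsf A_b+G)^{-1}G\big]_{bb}=\frac{\kappa_b^2}{a_b}\Big(1-2a_b\big[(\mathsf A_b+G)^{-1}\big]_{bb}\Big).\tag{2.4}$$
This rate is always positive. Indeed $G\succeq0$ and $G_{bb}>0$, so
$$1\big/\big[(\mathsf A_b+G)^{-1}\big]_{bb}=\min_{z:\,z_b=1}z^{\mathsf T}(\mathsf A_b+G)z>2a_b .$$

Let $\tau_{ij}$ be the map that exchanges neurons $i$ and $j$.

**Theorem 2.3.** *Fix a stable network and a partition. Let $\mathbf u_0$ be attracted to $\mathcal M$, and let $\mathbf u_t$ solve (2.2) from $\mathbf u_0$.*

1. *As $c\to0$, the shares of $\mathbf u_{t/c^2}$ converge, locally uniformly in $t>0$, to the solution of*
$$\dot\pi_i=\chi_{b(i)}\,\pi_i\Big(\sum_{j\sim i}\pi_j^2-\pi_i\Big),\qquad\pi(0)=\pi^\circ .\tag{2.5}$$
2. *There are $c_0,C,\eta>0$ such that for $0<c<c_0$, $t\ge C\log(1/c)$, and distinct $i,j$ in group $b$,*
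$$\rho\le C\sqrt c,\qquad \Big|\,|w_i-w_j|-\frac{c\,\kappa_b}{a_b}\Big|\le Cc^{3/2},\tag{2.6}$$
$$|\mathbf u_t-\tau_{ij}\mathbf u_t|\le Ce^{-\eta c^2t}.\tag{2.7}$$

There is no additive error in (2.7). At fixed $c$, every limit point of the trajectory has exactly equal masses within each group, and the directions of each group form a regular simplex. We do not claim that the limit point is unique.

Both conclusions hold for the algorithm itself.

**Theorem 2.4.** *Run (2.1) from an initialization whose summary statistics converge in probability to a point $\mathbf u_0$ attracted to $\mathcal M$.*

1. *Suppose $\delta\ge N^{-11/10}$ and $N\delta\to0$. Then the shares at step $\lfloor t/(N^2\delta^3)\rfloor$ converge in probability to the solution of (2.5), locally uniformly in $t>0$.*
2. *Suppose $\delta=c/N$ with $0<c<c_0$ fixed. For every $\iota>0$ there are $T,\eta'>0$ such that, with probability tending to one, (2.6) and $|\mathbf u-\tau_{ij}\mathbf u|\le\iota$ hold for all distinct $i\sim j$ at every step in $[TN,e^{\eta'N}]$.*

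**Remark 1.** The step-sizes in item (1) are subcritical, so on bounded time intervals SGD follows the gradient flow. Equation (2.5) appears on the longer time scale $(N\delta)^{-2}$. We have not optimized the exponent $11/10$.

**Remark 2.** The hypothesis $Q\succ0$ cannot be dropped. If $w_i=w_j$ and $s_i=s_j$, then (2.1) preserves both this identity and the ratio $p_i/p_j$, by homogeneity. So the shares of SGD started on $\mathcal M$ never move.

### 2.1. Why the masses equalize

The following heuristic is not used in the proofs. Two neurons at distance $D$ disagree on a fraction of order $D$ of the samples. The corrector therefore increases $D^2$ at a rate of order $cD$, while the gradient flow decreases it at a rate of order $D^2$. These balance at $D\asymp c$. With a Lipschitz gradient the first rate would be $O(cD^2)$, and the neurons would merge.

Each neuron thus carries a private error of size $c$. It enters the output with weight $p_i$, at a cost of order $c^2p_i^2$ in the loss. The second layer lowers the total cost by spreading the mass evenly.

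# Part 2. Examples

## 3. The binary Gaussian mixture

### 3.1. Model and background

Let $y$ be a fair bit and $\zeta=(2y-1)\mu$, where $\mu$ is a unit vector. Write $\xi=\mu\cdot X$, and take $0<\alpha<1/4$. For $K=2$ and $\lambda=\infty$, it is shown in [BGJ, Section 4] that a Gaussian initialization leads with probability $1/2$ to a quarter-circle of fixed points. There both neurons serve the same class, and the network gives probability $1/2$ to the other class. The time needed to leave at finite $\lambda$ is not quantified there.

### 3.2. Analysis

**Proposition 3.1.** *For every $\lambda>0$ there is a unique $P>0$ with $\mathbb E[(y-\sigma(P\xi))g(\xi)]=\alpha$. The neurons $(+,P,\mu)$ and $(-,P,-\mu)$ form a stable network, separately or together. In each case,*
$$a_b=\alpha,\qquad\kappa_b=\frac{e^{-\lambda/2}}{8\pi\lambda},\qquad\chi_b=\frac{\kappa_b^2}{\alpha}\cdot\frac{\gamma}{2\alpha+\gamma},\qquad\text{where }\gamma=\frac P\lambda\,\mathbb E[\sigma'(P\xi)\mathbf 1\{\xi>0\}].$$

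Thus the gradient flow has quarter-circles of fixed points at every $\lambda$. In the coordinate $v=\pm\sqrt P(\cos\phi,\sin\phi)$, equation (2.5) becomes
$$\dot\phi=\tfrac18\chi_b\sin4\phi .$$
The endpoints repel and the midpoint attracts.

### 3.3. Trapping from a random start

In [BGJ] the initialization is $v\sim\mathcal N(0,I)$ and $W_i\sim\mathcal N(0,I_N/(\lambda N))$. Given $v$, its summary statistics converge to $(v,0,I/\lambda)$.

**Proposition 3.2.** *Fix a compact set of vectors $v\in\mathbb R^K$ with nonzero entries. If $\lambda$ is large enough, then for each such $v$ the point $(v,0,I/\lambda)$ is attracted to the manifold whose groups are the sign classes of $v$.*

Take $K=2$, then $\lambda$ large, then $c$ small. The constants in Theorem 2.4 are locally uniform in $\mathbf u_0$. So, with probability as close to $1/2$ as we wish, SGD comes within $O(\sqrt c)$ of the midpoint of a suboptimal quarter-circle in $O(N)$ steps. It then stays there for $e^{\Omega(N)}$ steps.

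## 4. The XOR Gaussian mixture

### 4.1. Model and background

Let $\zeta$ be uniform on $\{\pm\mu,\pm\nu\}$, where $\mu,\nu$ are orthonormal, and let $y=1$ exactly when $\zeta=\pm\mu$. This model was studied in [RGKZ, BGJ, BGHJ]. For $K>4$ and $\lambda=\infty$, the optimal fixed points form manifolds on which every cluster is served by at least one neuron [BGJ, Section 5].

### 4.2. Analysis

**Proposition 4.1.** *Let $Z_0\sim\mathcal N(0,1)$, and suppose that*
$$\frac{e^{-\lambda/2}}{\sqrt{8\pi\lambda}}<\alpha<\frac{\mathbb E|1+\varepsilon Z_0|-\varepsilon\,\mathbb E|Z_0|}{8}.$$
*Then for a unique $P>0$ the four neurons $(+,P,\pm\mu)$ and $(-,P,\pm\nu)$ form a stable network.*

For each $\alpha\in(0,1/8)$, the hypothesis holds for all large $\lambda$. Suppose that a warm start is attracted to one of these manifolds, with $n$ neurons on a given cluster. Then all $n$ masses become equal, and lie within $O(\sqrt c)$ of $P/n$. The initialization decides the groups, but leaves no trace in the relative weights within a group.

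# Part 3. Proofs

## 5. Proofs of Theorems 2.3 and 2.4

The limit theorem of [BGJ] concerns bounded times and locally Lipschitz drifts. We need long times, and the corrector is not Lipschitz at $\mathcal M$. We therefore analyze approximate solutions of (2.2), and then show that SGD is one. Lemmas 5.1–5.4 are proved in Section 7.

**Notational remark.** Constants $C,\eta>0$, and those implicit in $O(\cdot)$ and $\lesssim$, do not depend on $c$, $N$ or $t$. They may change from line to line, and $c$ is always small. We write $\mathcal D\varphi$ for the derivative of a function $\varphi$ along $\mathbf h_c$. Since $\mathbf h_c$ depends only on $\mathbf u$, its expectations may be computed in dimension $q+K$.

### 5.1. The equations for a pair of neurons

Near $\mathcal M$ we use the coordinates $u=(p,m,R)$, where $m_i=w_i^E$, $U_i=w_i^\perp$ and $R_{il}=U_i\cdot U_l$. Let $F_b(w)=s_b\mathbb E[r\,g(w\cdot X)]$, where $r$ is the residual of the current network and does not vary with $w$. Write $F_i$ and $\nabla F_i$ for the value and gradient of $F_{b(i)}$ at $w_i$. Then (2.2) becomes
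$$\mathcal Dp_i=2p_i(F_i-\alpha),\qquad \mathcal Dm_i=(\nabla F_i)^E-F_im_i,\qquad \mathcal DR=AR+RA^{\mathsf T}+c\varepsilon^2B.\tag{5.1}$$
Here $B_{il}=s_is_l\mathbb E[r^2\mathbf 1_i\mathbf 1_l]$. The matrix $A$ comes from Gaussian integration by parts, which gives $(\nabla F_i)^\perp-F_iU_i=\sum_lA_{il}U_l$ with
$$A_{il}=\mathbf 1\{i=l\}\big(\varepsilon^2s_i\mathbb E[r\delta_0(w_i\cdot X)]-F_i\big)-\varepsilon^2s_is_l\,p_l\,\mathbb E[\sigma'(f)\mathbf 1_i\mathbf 1_l].\tag{5.2}$$
We also view $\Gamma$ as the $K\times K$ matrix $(\Gamma_{b(i)b(l)})$, and we set $\mathsf p=\operatorname{diag}(p_l)$.

**Lemma 5.1.**

1. *On compact subsets of $\{Q\succeq0,\ W_i\ne0\text{ for all }i\}$, the field $\mathbf h_c$ is $\frac12$-Hölder, uniformly in $c\le1$.*
2. *Let $\rho$ be small. Then $\nabla^2F_b$ is Lipschitz near $\omega_b$. For $|w-\omega_b|\le\rho$ and $i\sim j$,*
$$\nabla F_b(w)=\alpha\omega_b+O(\rho),\qquad\nabla^2F_b(w)=H_b+O(\rho),$$
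$$A=-\operatorname{diag}(a_{b(l)})-\Gamma\mathsf p+O(\rho),\qquad \mathbb E|\mathbf 1_i-\mathbf 1_j|\lesssim|w_i-w_j| .$$
3. *Let $\Phi_*$ be the value of $\Phi$ on $\mathcal M$. Near any compact subset of $\mathcal M$, we have $\Phi-\Phi_*\asymp\rho^2\lesssim|\nabla_{v,W}\Phi|^2$, and $\Phi$ has bounded gradient as a function of $u$.*

Fix distinct $i,j$ in group $b$, and let $\tau=\tau_{ij}$. Write $\Delta m=m_i-m_j$, and similarly $\Delta U$ and $\Delta w$. We follow the quantities
$$\Lambda=\log\frac{p_i}{p_j},\qquad\psi=\frac{|w_i|^2-|w_j|^2}2,\qquad x=(U_l\cdot\Delta U)_{l\le K},\qquad D_{ll'}=|U_l-U_{l'}| .$$
Note that $x_i-x_j=D_{ij}^2$. Define
$$\mathbf L=\operatorname{diag}(a_b+a_{b(l)})+\Gamma\mathsf p,\qquad T_b=\alpha I-H_b+\alpha\,\omega_b\otimes\omega_b\succ0,\qquad\beta_l=\varepsilon^2(B_{il}-B_{jl}).$$

**Lemma 5.2.** *Let $\rho$ be small, and let $Y=|x|+|\Delta m|$. Then*
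$$\begin{aligned}
\mathcal Dx&=-\mathbf Lx+c\beta+O(\rho Y),\\
\mathcal D\psi&=-2\alpha\psi+\tfrac12c\varepsilon^2\,\mathbb E[r^2(\mathbf 1_i-\mathbf 1_j)]+O(\rho Y),\\
\mathcal D\Lambda&=2\alpha\psi-a_b(x_i+x_j)-2(\Gamma\mathsf px)_i+O(\rho Y),\\
\mathcal D\Delta m&=-T_b\Delta m+O(\rho|\Delta m|+|x|).
\end{aligned}$$
*The remainder in the last line has gradient $O(\rho)$ with respect to $m$.*

For $M\ge1$, let $\mathcal S_M$ be the set of $u$ such that:

- $\rho^2\le Mc$, $\;R\succeq(c^2/M)I$, and $p_l\ge1/M$ for all $l$;
- $|m_l-m_{l'}|\le Mc^2$ and $|R_{ln}-R_{l'n}|\le Mc^2$ for all $l\sim l'$ and all $n$;
- $|U_l+U_{l'}|^2\ge c/M$ whenever $\omega_{b(l)}=-\omega_{b(l')}$.

This set is convex in $u$ and invariant under $\tau$. The last condition deals with groups that share a kink, as happens in both examples.

**Lemma 5.3.** *On $\mathcal S_M$,*
$$\beta_l=\kappa_b(D_{jl}-D_{il})\mathbf 1\{l\sim i\}+O(c^{3/2}),\qquad\mathbb E[r^2(\mathbf 1_i-\mathbf 1_j)]=O(c^{3/2}).$$

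These expansions alone would give only approximate equality of the masses. For (2.7) we need remainders that vanish with the asymmetry between $i$ and $j$. Let $(e_l)$ be the standard basis of $\mathbb R^K$, and set
$$\hat x=x-\tfrac12D_{ij}^2(e_i-e_j),\qquad \mathcal Y=c^2|\Lambda|+|\Delta m|+|\hat x| .$$
Thus $\hat x_i=\hat x_j=\frac12(R_{ii}-R_{jj})$ and $|\hat x|\asymp|R-\tau R|$. Call a function $J$ *odd* if $J(\tau u)=-J(u)$. The functions $\Lambda$ and $\psi$ are odd, as are the entries of $\Delta m$, $\hat x$ and $\Gamma\mathsf px$. Since (5.1) commutes with $\tau$, the operator $\mathcal D$ preserves oddness.

**Lemma 5.4.** *Let $J$ be a polynomial of bounded degree and with bounded coefficients in the entries of $u$, the $D_{ll'}$, the $F_l$, and the right sides of (5.1). Suppose that $J$ is odd and $|J|\lesssim c^s$ on $\mathcal S_{2M}$, where $s\le5/2$. Then $|J|\lesssim c^{\,s-17/8}\,\mathcal Y$ on $\mathcal S_M$.*

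### 5.2. Approximate solutions

A **$\theta$-solution** is a Lipschitz path in $\{Q\succ0\}$, defined on an interval starting at $0$, with $|\dot{\mathbf u}-\mathbf h_c(\mathbf u)|\le\theta$ almost everywhere. Differential inequalities below are meant almost everywhere.

**Proposition 5.5.** *Let $\mathbf u_0$ be attracted to $\mathcal M$. For small $c$ and $0\le\theta\le c^{5/2}$, all $\theta$-solutions starting in a fixed neighborhood of $\mathbf u_0$ stay in a fixed compact set on which no $W_i$ vanishes, and satisfy $Q\succeq\eta c^2I$. For $t\ge t_c:=C\log(1/c)$ they satisfy (2.6) and*
$$|\dot\Lambda+c^2\chi_b(\pi_i-\pi_j)|\lesssim c^{17/8}|\Lambda|+c^2e^{-\eta(t-t_c)}+\theta,\tag{5.3}$$
$$|\mathbf u-\tau\mathbf u|\lesssim e^{-\eta c^2t}+\theta/c^2.\tag{5.4}$$
*Moreover, $\pi(t_c)\to\pi^\circ$ as $c\to0$ and the starting point tends to $\mathbf u_0$.*

*Proof.* **Step 1: approaching $\mathcal M$.** Choose $\Lambda_0$ with $|\log(\pi_l^\circ/\pi^\circ_{l'})|\le\Lambda_0-2$ for all $l\sim l'$. Let $\mathcal O$ be the set where $\rho\le\rho_0$ and $|\Lambda|\le\Lambda_0$ for all pairs. Here $\rho_0$ is small enough for Lemmas 5.1 and 5.2.

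Take $\rho_1\ll\rho_0$. On bounded time intervals our path stays close to the gradient flow from $\mathbf u_0$, by Grönwall's inequality. So at some fixed time $T_0$ it has $\rho\le\rho_1$, $|\Lambda|\le\Lambda_0-1$ and $R\succeq\eta I$. We work from $T_0$ until the first exit from $\mathcal O$, and will show that there is no exit.

The corrector and the error in the equation have size $O(c)$. Lemma 5.1(3) therefore gives $\dot\Phi\le-\eta(\Phi-\Phi_*)+Cc$. By (5.1) and Lemma 5.1(2),
$$\mathcal D|\Delta w|^2=-2\Delta w\cdot T_b\Delta w+O(\rho|\Delta w|^2+c|\Delta w|)\le-\eta|\Delta w|^2+Cc^2 .$$
Hence, with constants independent of $\rho_1$,
$$\rho\lesssim\rho_1e^{-\eta(t-T_0)}+\sqrt c,\qquad|\Delta w|\lesssim\rho_1e^{-\eta(t-T_0)}+c.\tag{5.5}$$
In particular $\rho$ never reaches $\rho_0$.

Next, $\dot\Lambda=2(F_i-F_j)+O(\theta)=O(|\Delta w|+\theta)$. If $\rho_1$ is small, it follows that $|\Lambda|\le\Lambda_0-\frac12$ up to any time of order $\log(1/c)$. It also follows that $|\Lambda(t_c)-\Lambda(T)|\lesssim e^{-\eta T}+c\log(1/c)$ for fixed $T\ge T_0$. Letting $c\to0$ and the starting point tend to $\mathbf u_0$, and then letting $T\to\infty$, proves the last claim of the proposition.

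With $c=\theta=0$, the same estimates show that points near $\mathcal M$ with $Q\succ0$ are attracted to it. In that case $R$ stays positive definite because $A$ is bounded.

**Step 2: the neurons stay apart.** Let $\varsigma$ be the least eigenvalue of $R$. We claim that $B\succeq\eta\sqrt\varsigma\,I$.

Take a unit vector $z\in\mathbb R^K$, and $l$ with $|z_l|\ge K^{-1/2}$. Given $(y,\zeta)$, the vector $h=(w_n\cdot X)_n$ is Gaussian with covariance at least $\varepsilon^2\varsigma I$. So we may write $h=h^\circ+\varepsilon\sqrt{\varsigma/2}\,Z_0e_l$, where $Z_0$ is an independent standard Gaussian and the variance of $h^\circ_l$ is bounded below.

The event $\{|h_l^\circ|\le\varepsilon\sqrt\varsigma,\ |h^\circ|\le C\}$ has probability $\gtrsim\sqrt\varsigma$. On it, the cases $Z_0\in[2,3]$ and $Z_0\in[-3,-2]$ give different values of $\mathbf 1_l$ and the same values of all other indicators. In both cases $r^2\gtrsim1$, and in at least one of them $|\sum_nz_ns_n\mathbf 1_n|\ge|z_l|/2$. This proves the claim.

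By (5.1), $\dot\varsigma\ge-C\varsigma+\eta c\sqrt\varsigma-Cc^{5/2}$. The right side is positive when $\varsigma$ is a small fixed multiple of $c^2$. Hence $\varsigma\gtrsim c^2$ at all times.

After a time $O(\log(1/c))$, (5.5) gives $\rho\lesssim\sqrt c$ and $|\Delta w|\lesssim c$. Suppose that $\omega_{b(l)}=-\omega_{b(l')}$. Then $\mathbf 1_l+\mathbf 1_{l'}=1$ with probability $1-O(\rho)$, so
$$\tfrac{d}{dt}|U_l+U_{l'}|^2\ge-C\sqrt c\,|U_l+U_{l'}|+\eta c .$$
From one unit of time later on, $|U_l+U_{l'}|^2\gtrsim c$.

**Step 3: the simplex.** We now have $\beta=O(c)$ and $\dot p=O(\sqrt c)$. For the norm $\|x\|_p^2=\sum_lp_lx_l^2$, the matrix $\mathbf L$ is self-adjoint and at least $a_b$. Let $V_0=\|x\|_p+\eta_1|\Delta m|$, with $\eta_1$ small. Lemma 5.2 gives $\dot V_0\le-\eta V_0+Cc^2$. This holds for every pair. So after a further time $O(\log(1/c))$, the path stays in $\mathcal S_M$ for a fixed $M$.

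There we subtract coordinates $i$ and $j$ of the equation for $x$. Lemma 5.3 gives
$$\tfrac d{dt}D_{ij}^2=-2a_bD_{ij}^2+2c\kappa_bD_{ij}+O(c^{5/2}).$$
Since $D_{ij}\gtrsim c$, this says that $\dot D_{ij}=-a_bD_{ij}+c\kappa_b+O(c^{3/2})$. Choose the constant in $t_c$ large. Then for $t\ge t_c$ and all distinct $l,l'$ in group $b$,
$$D_{ll'}=D_*+O(c^{3/2}),\qquad D_*:=c\kappa_b/a_b.\tag{5.6}$$
As $\Delta m=O(c^2)$, this proves (2.6).

**Step 4: a linear system for the odd variables.** On $\mathcal S_{2M}$, Lemmas 5.2 and 5.3 give
$$\begin{aligned}
\mathcal D\hat x_l&=-(a_b+a_{b(l)})\hat x_l-(\Gamma\mathsf px)_l+c\kappa_b(D_{jl}-D_{il})\mathbf 1\{l\sim i,\ l\ne i,j\}+J_l,\\
\mathcal D\psi&=-2\alpha\psi+J_\psi,\\
\mathcal D\Lambda&=2\alpha\psi-2a_b\hat x_i-2(\Gamma\mathsf px)_i+J_\Lambda .
\end{aligned}\tag{5.7}$$
The remainders are odd and $O(c^{5/2})$. By Lemma 5.4, they are $O(c^{3/8}\mathcal Y)$ on $\mathcal S_M$.

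The remainder in the equation for $\Delta m$ is odd and $O(c^2)$. Replacing $m_i$ and $m_j$ by their average changes it by $O(\sqrt c\,|\Delta m|)$, by the last sentence of Lemma 5.2. The new point lies in $\mathcal S_M$ and has $\Delta m=0$. Applying Lemma 5.4 at that point gives
$$\mathcal D\Delta m=-T_b\Delta m+O\big(\sqrt c\,|\Delta m|+c^{-1/8}(|\hat x|+c^2|\Lambda|)\big).\tag{5.8}$$

We simplify (5.7) with two identities, the second for $l\ne i,j$:
$$\Gamma\mathsf px=\Gamma\mathsf p\hat x+\tfrac12D_{ij}^2(p_i-p_j)\Gamma e_i,\qquad D_{jl}-D_{il}=\frac{2(\hat x_l-\hat x_i)}{D_{jl}+D_{il}} .$$
Define $(\hat{\mathbf L}z)_l=(\mathbf Lz)_l-a_b(z_l-z_i)\mathbf 1\{l\sim i\}$. By (5.6), for $t\ge t_c$,
$$\dot{\hat x}=-\hat{\mathbf L}\hat x-\tfrac12D_*^2(p_i-p_j)\Gamma e_i+O(c^{3/8}\mathcal Y+\theta).\tag{5.9}$$

The vectors that are constant on each group form an invariant subspace of $\hat{\mathbf L}$, on which it agrees with $\mathbf L$. On the quotient by this subspace, its eigenvalues are among $a_b$ and the $a_b+a_{b'}$. So all eigenvalues of $\hat{\mathbf L}$ are at least $a_b$.

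Let $\hat x^*=-\frac12D_*^2(p_i-p_j)\hat{\mathbf L}^{-1}\Gamma e_i$ be the equilibrium of (5.9). It is constant on groups, because $\Gamma e_i$ is. On such vectors $\mathbf L$ acts as the $k\times k$ matrix $\mathsf A_b+\Gamma\operatorname{diag}(P)+O(\sqrt c)$. Conjugation by $\operatorname{diag}(P)^{1/2}$ gives
$$\big[(\mathsf A_b+\Gamma\operatorname{diag}(P))^{-1}\Gamma\big]_{bb}=P_b^{-1}\big[(\mathsf A_b+G)^{-1}G\big]_{bb}.$$
By (2.4), therefore,
$$2a_b\hat x_i^*=-c^2\chi_b(\pi_i-\pi_j)+O(c^{5/2}|\Lambda|).$$

Put $z=(\hat x-\hat x^*,\psi)$. The $i$-th equation defining $\hat x^*$ shows that $(\Gamma\mathsf px)_i=-2a_b\hat x_i^*+O(|z|+c^{5/2}|\Lambda|)$. The last line of (5.7) then becomes
$$\dot\Lambda=-c^2\chi_b(\pi_i-\pi_j)+O(|z|+c^{3/8}\mathcal Y+\theta).\tag{5.10}$$

**Step 5: eliminating the fast variables.** The vector $\hat x^*$ equals $c^2\Lambda$ times a smooth function of $p$. Its time derivative is thus $O(c^2|\dot\Lambda|+c^{5/2}|\Lambda|)$. Since $|z|\lesssim\mathcal Y$, equations (5.7), (5.9) and (5.10) give
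$$\dot z=-(\hat{\mathbf L}\oplus2\alpha)z+O(c^{3/8}\mathcal Y+\theta).$$
The Lyapunov equation for $\hat{\mathbf L}\oplus2\alpha$ yields a Euclidean norm $\|\cdot\|$ in which the linear part contracts at a uniform rate. This norm depends smoothly on $p$, so its variation in time contributes only $O(\sqrt c\,|z|)$.

Let $V=\|z\|+c^{1/4}|\Delta m|$. We have $\mathcal Y\lesssim|z|+|\Delta m|+c^2|\Lambda|$. With (5.8) and (5.10), this gives
$$\dot V\le-\eta V+Cc^{17/8}|\Lambda|+C\theta,\qquad |\dot\Lambda+c^2\chi_b(\pi_i-\pi_j)|\lesssim V+c^{17/8}|\Lambda|+\theta .$$
In particular $|\dot\Lambda|\lesssim V+c^2|\Lambda|+\theta$. So for a large constant $C_1$, the function $\tilde V=V-C_1c^{17/8}|\Lambda|$ satisfies $\dot{\tilde V}\le-\frac\eta2\tilde V+C\theta$. Since $V(t_c)\lesssim c^2$,
$$V\lesssim c^{17/8}|\Lambda|+c^2e^{-\eta(t-t_c)}+\theta .\tag{5.11}$$
This proves (5.3).

On $\mathcal O$, the ratio $(\pi_i-\pi_j)/\Lambda$ is bounded below by a positive constant. Since $\chi_b>0$, (5.3) gives
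$$|\Lambda(t)|\le e^{-\eta c^2(t-t_c)}\big(|\Lambda(t_c)|+Cc^2\big)+C\theta/c^2<\Lambda_0 .$$
Hence the path never leaves $\mathcal O$. This bound and (5.11) give (5.4). ∎

**Proof of Theorem 2.3.** Apply Proposition 5.5 with $\theta=0$. The solution stays in a compact subset of $\{Q\succ0\}$, so it is global, and item (2) follows.

Now use $c^2t$ as the time variable. The integral of the error in (5.3) over a bounded interval of this time tends to zero. By Grönwall's inequality, the shares converge to the solution from $\pi^\circ$ of
$$\tfrac d{dt}\log(\pi_i/\pi_j)=-\chi_b(\pi_i-\pi_j).$$
Multiplying by $\pi_i\pi_j$ and summing over $j\sim i$ gives (2.5). ∎

### 5.3. From the effective dynamics to SGD

**Lemma 5.6.** *Let $\mathcal K$ be a compact set of summary statistics on which no $W_i$ vanishes, and start SGD in $\mathcal K$ with $Q\succ0$. Let $N$ be large, $c\le1$, and $\theta\ge N^{-1/4}$ be small. With probability at least $1-Ce^{-\eta\theta^4/\delta}$, the summary statistics of SGD stay within $\theta$ of a $\theta$-solution with the same starting point. This holds until that solution leaves $\mathcal K$, or for $e^{\eta\theta^4/\delta}$ steps.*

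*Proof.* Let $\mathsf g=(v_ir\mathbf 1_i)_i$ and $\mathsf z=W^\perp X$. One step of (2.1) changes $Q$ to
$$(1-\alpha\delta)^2Q+\delta(1-\alpha\delta)(\mathsf g\mathsf z^{\mathsf T}+\mathsf z\mathsf g^{\mathsf T})+\delta^2\varepsilon^2|Z^\perp|^2\mathsf g\mathsf g^{\mathsf T}.$$
This matrix is almost surely positive definite, because $Z^\perp$ is not in the row span of $W^\perp$.

The vector $\mathsf g$ is bounded, and depends on $Z^\perp$ only through a $K$-dimensional projection. So near $\mathcal K$, the increment of $\mathbf u$ divided by $\delta$ has conditional mean $\mathbf h_c(\mathbf u)+O(1/N)$. It also has bounded conditional subexponential norm.

Let $\theta'=\theta/C$ with $C$ large. Divide the steps into blocks of length $n=\lceil\theta'^2/\delta\rceil$, and stop the process when it leaves a neighborhood of $\mathcal K$. By Bernstein's maximal inequality for martingales, the martingale part of $\mathbf u$ varies by at most $n\delta\theta'$ within a block, except with probability $Ce^{-\eta n\theta'^2}$.

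On this event $\mathbf u$ moves by $O(\theta'^2)$ within the block. By Lemma 5.1(1), $\mathbf h_c(\mathbf u)$ then varies by $O(\theta')$. So the linear interpolation between the endpoints of the blocks is a $\theta$-solution. A union bound over the blocks, with a smaller $\eta$, completes the proof. ∎

**Proof of Theorem 2.4.** Let $\mathcal K$ be a small compact neighborhood of the set in Proposition 5.5. By that proposition, the path in Lemma 5.6 cannot leave $\mathcal K$.

For item (1), take $c=N\delta$ and $\theta=c^{5/2}$. Then $\theta\ge N^{-1/4}$ and $\theta^4/\delta=Nc^9\ge N^{1/10}$. So Lemma 5.6 covers the polynomial number of steps needed, with probability tending to one. Convergence follows from (5.3) as in the proof of Theorem 2.3.

For item (2), fix $\theta\le c^{5/2}$ so small that $\theta/c^2\ll\iota$. Then $\theta^4/\delta$ is a positive multiple of $N$, and the claim follows from (2.6) and (5.4). ∎

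## 6. Proofs for the examples

**Proof of Proposition 3.1.** The law of the data is invariant under $(y,X)\mapsto(1-y,-X)$. Hence, for every $W\neq0$,
$$\mathbb E[(y-\tfrac12)\mathbf 1\{W\cdot X>0\}X]=\tfrac12\mathbb E[(y-\tfrac12)X]=\mu/4.\tag{6.1}$$
So $P\mapsto\mathbb E[(y-\sigma(P\xi))g(\xi)]$ decreases strictly from $1/4$ to a negative limit. This determines $P$ and gives item (1) of Definition 2.1. The two neurons have disjoint supports, so they do not interact, $G$ is diagonal, and item (3) holds.

On $\{\xi=0\}$ we have $r_*=\pm\frac12$, and the two classes have the same density there. Thus $H_b=0$, and
$$\mathbb E[r_*^2\delta_0(\xi)]=\frac{e^{-\lambda/2}}{4\varepsilon\sqrt{2\pi}}.$$
The stated constants follow. ∎

**Proof of Proposition 3.2.** Let $s_i$ be the initial sign of $v_i$. Put $V_i=s_iv_i$ and $M_i=s_iW_i\cdot\mu$. For small $t$ we have $|W_i|\lesssim\varepsilon+t$, uniformly in $\varepsilon\le1$. By (6.1),
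$$\dot M_i=-\alpha M_i+V_i\big(\tfrac14+O(\varepsilon+t)\big).$$
So $M_i\gtrsim t$ up to a small fixed time. At that time the flow lies in a compact subset of $\{V_i>0,\ M_i>0\text{ for all }i\}$ that does not depend on $\varepsilon$.

On compact subsets of this region, the kink integrals (2.3) are exponentially small in $\lambda$. So is the probability that $\mathbf 1_i\ne\mathbf 1\{\zeta=s_i\mu\}$. Hence, as $\lambda\to\infty$, the loss converges in $C^2$ as a function of $(v,W)$ to
$$\Phi_\infty=\tfrac12\log(1+e^{-S_+})+\tfrac12\log(1+e^{-S_-})+\tfrac\alpha2(|v|^2+|W|^2),\qquad S_\pm=\sum_{s_i=\pm}V_iM_i .$$

The gradient flow of $\Phi_\infty$ preserves the region. Along it, $W^\perp$ and $V_i-M_i$ decay exponentially, and
$$\tfrac d{dt}(V_i+M_i)=\big(\tfrac12\sigma(-S_{s_i})-\alpha\big)(V_i+M_i).$$
Within a sign class, the ratios of the $V_i+M_i$ are therefore constant, and $S_{s_i}$ tends to the positive root of $\sigma(-S)=2\alpha$. This root is the limit of $P$ as $\lambda\to\infty$. So the flow converges, uniformly in our initial data, to a compact part of the limiting manifold.

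The Hessian of $\Phi_\infty$ is positive definite normal to that manifold, by (7.2) below with $H_b=0$. By $C^2$ convergence, the inequalities $\Phi-\Phi_*\asymp\rho^2\lesssim|\nabla\Phi|^2$ hold on a fixed neighborhood, with constants uniform in large $\lambda$. They imply that a gradient trajectory starting at a small distance $\rho$ has length $O(\rho)$ and converges to $\mathcal M$. Grönwall's inequality on a bounded interval brings our trajectory that close. Finally, $Q$ stays positive definite, because $A$ is locally bounded while no $W_i$ vanishes. ∎

**Proof of Proposition 4.1.** Let $S=|\mu\cdot X|-|\nu\cdot X|$, so that $f_*=PS$. The law of the data is invariant under the reflections in $\mu$ and in $\nu$. It is also invariant under exchanging $\mu$ and $\nu$ while flipping $y$. So item (1) of Definition 2.1 reduces to
$$\tfrac14\,\mathbb E[(y-\sigma(PS))S]=\alpha .$$
The left side decreases strictly from the stated upper bound at $P=0$ to a negative limit. This determines $P$. For the neuron $(+,P,\mu)$, the inequality $r_*\le y$ gives
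$$H_b\preceq\mathbb E[y\,\delta_0(\mu\cdot X)X\otimes X]=\frac{e^{-\lambda/2}}{\sqrt{8\pi\lambda}}\,\Pi_\mu\prec\alpha I .$$
The other neurons follow by symmetry, and item (3) is clear. ∎

## 7. Proofs of the technical lemmas

We use one identity repeatedly. Let $w_t=w'+t(w-w')$ be a segment that avoids the origin. For measurable $\varphi(y,X)$ of polynomial growth,
$$\mathbb E\big[\varphi\,(\mathbf 1\{w\cdot X>0\}-\mathbf 1\{w'\cdot X>0\})\big]=\int_0^1\mathbb E\big[\varphi\,((w-w')\cdot X)\,\delta_0(w_t\cdot X)\big]\,dt.\tag{7.1}$$
The same holds with absolute values on the difference of indicators and on $(w-w')\cdot X$. To see this, parametrize the set where the signs differ by $(w'\cdot X,w\cdot X)=(-ts,(1-t)s)$. This change of variables has Jacobian $|s|$.

**Proof of Lemma 5.1.** The residual $r$ is Lipschitz in $X$. It is also locally Lipschitz in the weights, with constant $O(|X|)$. By (2.3), kink integrals of $r$ or $r^2$ against polynomials are therefore locally Lipschitz in the weights and in $w\ne0$.

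By (7.1), changing $w$ to $w'$ in an indicator changes an expectation by $O(|w-w'|)$. The same identity gives $\nabla^2F_b(w)=s_b\mathbb E[r\,\delta_0(w\cdot X)X\otimes X]$. Item (2) follows from these facts and (5.2). They also show that $\mathbf h_c$ is locally Lipschitz in $(v,W)$. Item (1) follows on taking $W^\perp=Q^{1/2}$, since the matrix square root is $\frac12$-Hölder.

For item (3), the same facts show that $\Phi$ is $C^2$ in $(v,W)$. At a point of $\mathcal M$, its second variation in a direction $(\dot v,\dot W)$ is
$$\mathbb E[\sigma'(f_*)\dot f^2]+\sum_i\Big[\alpha(s_i\dot v_i-\omega_b\cdot\dot W_i)^2+\Pi_{\omega_b}\dot W_i\cdot(\alpha I-H_b)\Pi_{\omega_b}\dot W_i\Big],\tag{7.2}$$
where $b=b(i)$ and $\dot f$ is the first variation of $f$. This vanishes only if $\dot W_i=s_i\dot v_i\omega_b$ for all $i$ and $\dot f=0$. By item (3) of Definition 2.1, the group masses are then stationary, so the direction is tangent to $\mathcal M$. The Hessian is thus positive definite in the normal directions, and Taylor's theorem gives the stated inequalities.

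Finally, $\nabla_U\Phi=2(\partial_R\Phi)U$. Also $\nabla_{U_i}\Phi=p_i(\alpha U_i-(\nabla F_i)^\perp)$, which by (5.2) is a bounded combination of the $U_l$. So $\partial_R\Phi$ is bounded on $\{R\succ0\}$. The derivatives in $p$ and $m$ are plainly bounded. ∎

**Proof of Lemma 5.2.** Let $w$ lie on the segment $[w_j,w_i]$, and put $e=\Pi_w\Delta U$. Since $w\cdot\Delta U=O(|x|)$, we have
$$e=\Delta U+O(|x|),\qquad e\cdot\zeta=O(|x|),\qquad e\cdot w_l=O(|x|)\ \text{ for all }l.$$
In particular, the directional derivative $\partial_er$ is $O(|x|)$. In (2.3) we have $X\cdot\Delta U=e\cdot\zeta+\varepsilon\,e\cdot Z$. Integration by parts in $Z$ gives
$$\begin{aligned}\nabla^2F_b(w)\Delta U&=s_b\,\mathbb E\big[\delta_0(w\cdot X)\big(\varepsilon^2r\,e+\varepsilon^2X\,\partial_er+rX\,(e\cdot\zeta)\big)\big]\\&=\varepsilon^2s_b\,\mathbb E[r\,\delta_0(w\cdot X)]\,\Delta U+O(|x|).\end{aligned}$$
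Integrating along the segment, we obtain a scalar $\bar a=a_b+O(\rho)$ with
$$\nabla F_i-\nabla F_j=H_b\Delta m+(\alpha-\bar a)\Delta U+O(\rho|\Delta m|+|x|).\tag{7.3}$$
Note that $H_b\Delta m\in E$.

By the trapezoid rule, $F_i-F_j=\frac12(\nabla F_i+\nabla F_j)\cdot\Delta w+O(|\Delta w|^3)$, and $|\Delta w|^3\lesssim\rho Y$. We have $(\nabla F_i)^E\cdot\Delta m=\alpha\,\omega_b\cdot\Delta m+O(\rho Y)$, and
$$(\nabla F_i)^\perp\cdot\Delta U=(Ax)_i+F_ix_i=(\alpha-a_b)x_i-(\Gamma\mathsf px)_i+O(\rho Y).$$
The same holds for $j$. Since $\psi=\omega_b\cdot\Delta m+\frac12(x_i+x_j)+O(\rho Y)$,
$$F_i-F_j=\alpha\psi-\tfrac12a_b(x_i+x_j)-(\Gamma\mathsf px)_i+O(\rho Y).\tag{7.4}$$

By (5.1) and $w_i\cdot\nabla F_i=F_i$, we have the exact identities
$$\begin{aligned}
\mathcal Dx_l&=(Ax)_l+U_l\cdot(\nabla F_i-\nabla F_j)-F_ix_l-(F_i-F_j)R_{jl}+c\beta_l,\\
\mathcal D\psi&=-2F_i\psi+(F_i-F_j)(1-|w_j|^2)+\tfrac12c\varepsilon^2\mathbb E[r^2(\mathbf 1_i-\mathbf 1_j)],\\
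\mathcal D\Lambda&=2(F_i-F_j),\\
\mathcal D\Delta m&=(\nabla F_i-\nabla F_j)^E-F_i\Delta m-(F_i-F_j)m_j .
\end{aligned}$$
Inserting (7.3), (7.4), $|U_l|\le\rho$ and $F_i=\alpha+O(\rho)$ gives the four expansions.

For the last claim, the variation of $\mathcal Dm_i$ in a direction $\dot m$ is
$$-T_b\dot m_i+O(\rho|\dot m|)+s_b\,\mathbb E\big[\dot r\,(\mathbf 1_iX^E-g(w_i\cdot X)m_i)\big],$$
where $|\dot r|\lesssim|\dot m||X|$. By (7.1), the last term differs between $i$ and $j$ by $O(\rho|\dot m|)$. ∎

**Proof of Lemma 5.3.** We apply (7.1) to $w_i$ and $w_j$. Fix $w$ on the segment between them, and work in (2.3) with $(y,\zeta)$ fixed.

On $\mathcal S_M$, the inner products of $\Delta w$ with $\zeta$ and with every $w_l$ are $O(c^2)$, while $D_{ij}\asymp c$. Let $e$ be the unit vector along $\Pi_w\Delta w$. Put $Z_0=e\cdot Z$ and $X^\circ=X-\varepsilon Z_0e$. Then $X^\circ$ is independent of $Z_0$, and $w_l\cdot e=O(c)$ for all $l$. Therefore
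$$\Delta w\cdot X=\varepsilon D_{ij}Z_0+O\big(c^2(1+|Z_0|)\big),\qquad r(X)=r(X^\circ)+O(c|Z_0|).$$
We have $\mathbb EZ_0=0$, $\mathbb E|Z_0|=\sqrt{2/\pi}$ and $\rho\lesssim\sqrt c$. Hence
$$\mathbb E[r^2(\mathbf 1_i-\mathbf 1_j)]=O(c^2),\qquad\varepsilon^2\,\mathbb E[r^2|\mathbf 1_i-\mathbf 1_j|]=2\kappa_bD_{ij}+O(c^{3/2}).$$
This holds for every pair in the group. For $l\sim i$, the claim now follows from
$$2(\mathbf 1_i-\mathbf 1_j)\mathbf 1_l=(\mathbf 1_i-\mathbf 1_j)+|\mathbf 1_j-\mathbf 1_l|-|\mathbf 1_i-\mathbf 1_l| .$$

Suppose that $l\not\sim i$. We claim that $|\Pi_ww_l|\gtrsim\sqrt c$. This is clear unless $\omega_{b(l)}=-\omega_b$. In that case $|w_l+w|\lesssim\rho$ and $\Pi_w=\Pi_{\omega_b}+O(\rho)$, so
$$|\Pi_ww_l|=|\Pi_w(w_l+w)|\ge|U_l+U_i|-O(c)\gtrsim\sqrt c .$$
Thus $w_l\cdot X^\circ$ is Gaussian with standard deviation $\gtrsim\sqrt c$, and it differs from $w_l\cdot X$ by $O(c|Z_0|)$. Given $Z_0$, their signs differ with probability $O(\sqrt c\,|Z_0|)$. We may therefore evaluate $r^2\mathbf 1_l$ at $X^\circ$ in (7.1), at a cost of $O(c^{3/2})$. What remains is $O(c^2)$, because $\mathbb EZ_0=0$. ∎

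**Proof of Lemma 5.4.** Give a direction $\vartheta=(\vartheta_p,\vartheta_m,\vartheta_R)$ the norm
$$\|\vartheta\|_c=|\vartheta_p|+c^{-2}(|\vartheta_m|+|\vartheta_R|).$$
Fix $u\in\mathcal S_M$ with $u\ne\tau u$, and let $\vartheta=(u-\tau u)/\|u-\tau u\|_c$. This direction preserves the group masses. So for $u'\in\mathcal S_M$ and $|t|\le\eta$, the point $u'+t\vartheta$ lies in $\mathcal S_{2M}$. Put $j(t)=J(u'+t\vartheta)$.

We claim that $|j^{(n)}|\le C_n$ on this interval, for every $n$. Let $h=(w_l\cdot X)_l$, so that $U_l\cdot X=h_l-m_l\cdot X^E$. The $F_l$ and the right sides of (5.1) are polynomials in $u$ and in expectations $\mathbb E[\varphi(p;y,X^E,h)]$. Each $\varphi$ is smooth in $p$, with derivatives of polynomial growth in $(X^E,h)$.

These expectations depend on $(m,R)$ only through the conditional law $\mathcal N(mX^E,\varepsilon^2R)$ of $h$. Since $R\gtrsim c^2I$, the matrices $R^{-1/2}\vartheta_RR^{-1/2}$ and $R^{-1/2}\vartheta_m$ are bounded. So each $t$-derivative of the Gaussian density equals the density times a polynomial, with bounded coefficients, in $X^E$ and $R^{-1/2}(h-mX^E)$. These variables have bounded moments. The derivatives of $D_{ll'}$ are bounded as well, since $D_{ll'}^2$ is linear in $R$ and is $\gtrsim c^2$ for $l\neq l'$. This proves the claim.

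By Taylor's theorem and the equivalence of norms on polynomials of degree less than $n$,
$$|j'(0)|\le C_n\big(t^{-1}\sup|j|+t^{n-1}\sup|j^{(n)}|\big),\qquad0<t\le\eta .$$
Taking $t=\eta c^{1/8}$ and $n=21$ gives $|j'(0)|\lesssim c^{s-1/8}$. We integrate this bound along the segment from $\tau u$ to $u$, which lies in $\mathcal S_M$. Since $J$ is odd,
$$2|J(u)|=|J(u)-J(\tau u)|\lesssim c^{s-1/8}\|u-\tau u\|_c\lesssim c^{\,s-17/8}\,\mathcal Y .\qquad∎$$
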